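# A Short Proof of Posterior Consistency for Categorical Panel Regression Under an Information-Growth Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof of the posterior consistency theorem of Xiong, Fu, and Ray for Bayesian nonparametric regression of panel data. The model is assumed to be correctly specified, with finitely many categories and experiments. The pooled Kullback–Leibler information is assumed to grow at a common rate for all false models at finite divergence from the truth. This assumption follows from the first of the three original conditions, and the other two are not needed. The proof rests on the inequality $\log x\le 2(\sqrt x-1)$ and one second-moment calculation. It also shows that, with probability tending to one, the posterior mass outside a fixed neighborhood of the truth is exponentially small. An example shows that consistency can fail if the experiments are only required to grow at unrelated rates.**

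***Index Terms*— Conditional tensor factorization, Hellinger distance, panel data, partial likelihood, posterior consistency.**

## I. Introduction

POSTERIOR consistency is well understood for independent categorical data. For example, Diaconis and Freedman [1] bound the concentration of a multinomial posterior along every sample sequence. For dependent data, a common approach is to find a limit of the normalized log likelihood. Sarkar and Dunson [2] use the strong law for ergodic Markov chains to treat a prior built on conditional tensor factorization [3]. Milz, Shapiro, and Zhou [4] use a uniform law of large numbers for ergodic covariates, and the concentration theorems of Miller [5] assume a pointwise limit. Such a limit need not exist when the covariates are nonstationary. Li and Laber [6] allow adaptively chosen inputs, at the cost of tests, covering numbers, and conditions on the dynamics at every parameter value.

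Xiong, Fu, and Ray [7, Theorem 7] state posterior consistency for possibly nonstationary panel data under three conditions. These concern the growth of information, the growth of a conditional variance, and the topology of the parameter space. Their argument invokes a limit theorem for partial likelihoods [8], applies it uniformly over compact sets, and concludes with Fatou's lemma and the full support of the prior. The uniformity and the support property are not proved there. This paper gives a direct proof, which has the following advantages over that of [7].

1) *Fewer tools:* One random variable, which does not depend on the parameter, bounds the fluctuation of the log likelihood from above on the whole parameter space. No uniform limit theorem, compactness argument, or test is needed.
2) *Weaker hypotheses:* Apart from correct specification, only a consequence of the first condition is used, and only at finitely many parameter values.
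3) *A stronger conclusion:* The posterior decays exponentially with probability tending to one. Zero transition probabilities need no separate treatment, and the required property of the prior is proved.

The individual devices are not new. Bounding the numerator and denominator of the posterior separately goes back at least to Schwartz [9]. The square-root bound on the logarithm underlies the basic inequality of van de Geer [10] for maximum likelihood, and square roots of likelihood ratios are central to the approach of Walker [11]. The one-sided neighborhood used for the denominator appears in the analysis of universal portfolios by Blum and Kalai [12]. The contribution here is to observe that the information condition of [7] reduces to a statement about visit counts, after which these devices suffice.

Section II specifies the model and proves the theorem. Section III examines the hypothesis through examples and is not needed for the proof. Section IV gives a summary and two open directions.

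## II. Model Specification and Consistency

This section recalls the regression model and the prior of [7], and then establishes posterior consistency.

### A. Regression Model

There are $K$ experiments, with lengths $\boldsymbol T=(T_1,\ldots,T_K)$ and total length $n=\sum_kT_k$. In experiment $k$, the response $y_t^{(k)}$ lies in $\{1,\ldots,C_0\}$, where $C_0\ge2$ (otherwise there is nothing to prove). The predictor

$$z_t^{(k)}=\big(y_{t-1}^{(k)},\ldots,y_{t-D}^{(k)},\boldsymbol\theta_t^{(k)},\boldsymbol\psi^{(k)}\big)\in\mathcal Z=\prod_{j=1}^q\{1,\ldots,C_j\}$$

collects the lags, the exogenous variables, and the spatial variables. The $\sigma$-field $\mathcal F_{t-1}$ is generated by the responses before time $t$ and the predictors up to time $t$, in all experiments.

Let $\mathcal P$ be the set of conditional probability tensors $P(y|z)$. Each has $C=C_0C_1\cdots C_q$ entries, and $P(\cdot|z)$ is called its row $z$. The true law $p_0$ satisfies

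$$p_0\big(y_t^{(k)}=y\,\big|\,\mathcal F_{t-1}\big)=P_0\big(y|z_t^{(k)}\big)\tag{1}$$

for some $P_0\in\mathcal P$. The experiments need not be independent. As in [7], the posterior of a prior $\Pi$ given the data $\mathcal D_{\boldsymbol T}$ is

$$\Pi(A|\mathcal D_{\boldsymbol T})=\frac{\int_A\Lambda\,d\Pi}{\int_{\mathcal P}\Lambda\,d\Pi},\qquad \Lambda(P)=\prod_{k=1}^K\prod_{t=1}^{T_k}\frac{P(y_t^{(k)}|z_t^{(k)})}{P_0(y_t^{(k)}|z_t^{(k)})}.\tag{2}$$

By (1), almost surely every observed pair lies in $S=\{(y,z):P_0(y|z)>0\}$, so $\Lambda$ is well defined.

### B. Tensor Factorization Prior

The prior $\Pi$ is the law of the random tensor

$$P(y|z)=\sum_{s_1=1}^{k_1}\cdots\sum_{s_q=1}^{k_q}\lambda_{\phi_s}(y)\prod_{j=1}^q\omega^{(j)}_{s_j}(z_j),\qquad s=(s_1,\ldots,s_q).\tag{3}$$

It is generated in two stages.

1) Draw independently the ranks $k_j\in\{1,\ldots,C_j\}$ with probabilities proportional to $e^{-\mu_jk_j}$, the vectors $\lambda_l\sim\mathbf{Dir}(\alpha)$, and the variables $V_l\sim\mathbf{Beta}(1-b,a+lb)$, for $l\ge1$. Put $\pi_l=V_l\prod_{i<l}(1-V_i)$.
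2) Given these, draw independently the labels $\phi_s$ with law $(\pi_l)_{l\ge1}$ and the $k_j$-dimensional vectors $\omega^{(j)}(c)\sim\mathbf{Dir}(\beta_j)$, for $1\le c\le C_j$.

Here $\mathbf{Dir}$ is the symmetric Dirichlet distribution, $\alpha,\beta_j>0$, $\mu_j\ge0$, $0\le b<1$, and $a>-b$. In particular, every $\pi_l$ is almost surely positive.

### C. Posterior Consistency

Limits are taken along any fixed sequence of length vectors $\boldsymbol T$ with $n\to\infty$. Let

$$B_\epsilon=\Big\{P\in\mathcal P:\sum_{y,z}|P(y|z)-P_0(y|z)|<\epsilon\Big\}.$$

Let $N(y,z)$ count the occurrences of $(y,z)$ in all experiments, and let $N(z)=\sum_yN(y,z)$. Write $\mathrm{KL}_z(P)=\sum_yP_0(y|z)\log\{P_0(y|z)/P(y|z)\}$, where terms with $P_0(y|z)=0$ are omitted. The information accumulated in experiment $k$ is $I^{(k)}_{T_k}(P)=\sum_{t\le T_k}\mathrm{KL}_{z_t^{(k)}}(P)$. The pooled information is therefore

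$$I_{\boldsymbol T}(P)=\sum_{k=1}^KI^{(k)}_{T_k}(P)=\sum_zN(z)\,\mathrm{KL}_z(P).\tag{4}$$

*Assumption 1:* There are numbers $\gamma_{\boldsymbol T}>0$ such that, for each $P\ne P_0$ with all $\mathrm{KL}_z(P)$ finite, some constants $0<\delta_1(P)\le\delta_2(P)<\infty$ satisfy

$$p_0\big(\delta_1(P)\le I_{\boldsymbol T}(P)/\gamma_{\boldsymbol T}\le\delta_2(P)\big)\to1.$$

*Remark 2:* The first condition of [7, Assumption 5] requires, for every $k$, that

$$p_0\big(\delta_1^{(k)}(P)<I_{T_k}^{(k)}(P)/\gamma_{T_k}^{(k)}<\delta_2^{(k)}(P)\big)\to1\quad\text{as }T_k\to\infty,\tag{5}$$

uniformly on compact subsets of $\mathcal P\setminus\{P_0\}$, with positive continuous $\delta_i^{(k)}$ and $\gamma^{(k)}_{T_k}\to\infty$. Summing over $k$ gives Assumption 1 with $\gamma_{\boldsymbol T}=\sum_k\gamma^{(k)}_{T_k}$, $\delta_1=\min_k\delta_1^{(k)}$, and $\delta_2=\max_k\delta_2^{(k)}$. (An experiment whose length stays bounded along a subsequence adds only bounded terms there, which are absorbed by halving $\delta_1$ and doubling $\delta_2$.) Thus the next theorem contains [7, Theorem 7].

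*Theorem 3:* Suppose that (1) and Assumption 1 hold. Then, for every $\epsilon>0$, there is $\eta>0$ such that

$$p_0\big(\Pi(B_\epsilon^c|\mathcal D_{\boldsymbol T})\le e^{-\eta n}\big)\to1.$$

In particular, $\Pi(B_\epsilon^c|\mathcal D_{\boldsymbol T})\to0$ in $p_0$-probability.

*Proof:* *Step 1 (visit counts).* For $z\in\mathcal Z$, obtain $Q_z$ from $P_0$ by replacing row $z$ with a different, strictly positive probability vector. By (4), $I_{\boldsymbol T}(Q_z)$ is $N(z)$ times a finite positive constant. Applied to these finitely many tensors, Assumption 1 gives $c_1,c_2>0$ such that, with probability tending to one, $c_1\gamma_{\boldsymbol T}\le N(z)\le c_2\gamma_{\boldsymbol T}$ for all $z$. The counts sum to $n$, so on this event

$$\min_zN(z)\ge\rho n,\qquad \rho=\frac{c_1}{c_2|\mathcal Z|}.\tag{6}$$

Fix $\eta=\rho\epsilon^2/(16C^2)$.

*Step 2 (numerator).* Define

$$M(y,z)=N(y,z)-N(z)P_0(y|z),\qquad W=2\sum_{(y,z)\in S}\frac{|M(y,z)|}{\sqrt{P_0(y|z)}}.$$

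Experiment $k$ contributes to $M(y,z)$ the sum of the $T_k$ terms $\mathbf 1\{z_t^{(k)}=z\}\big(\mathbf 1\{y_t^{(k)}=y\}-P_0(y|z)\big)$. By (1), these are martingale differences, hence orthogonal, and each has second moment at most $P_0(y|z)$. Therefore $\mathrm E|M(y,z)|\le\sum_k\sqrt{T_kP_0(y|z)}$ and $\mathrm EW\le2CK\sqrt n$. By Markov's inequality, with probability tending to one,

$$W\le\eta n.\tag{7}$$

Now apply $\log x\le2(\sqrt x-1)$, which holds for $x\ge0$ with $\log0=-\infty$. With the arguments of $P$, $P_0$, and $M$ suppressed, every $P\in\mathcal P$ satisfies

$$\begin{aligned}\log\Lambda(P)&\le2\sum_{S}\big(N(z)P_0+M\big)\frac{\sqrt P-\sqrt{P_0}}{\sqrt{P_0}}\\&\le W+2\sum_{y,z}N(z)\big(\sqrt{PP_0}-P_0\big)\\&=W-\sum_{y,z}N(z)\big(\sqrt P-\sqrt{P_0}\big)^2.\end{aligned}\tag{8}$$

The second line uses $|\sqrt P-\sqrt{P_0}|\le1$, and the third uses that the rows of $P$ and $P_0$ sum to one.

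If $P\notin B_\epsilon$, some entry has $|P-P_0|\ge\epsilon/C$, and hence $|\sqrt P-\sqrt{P_0}|\ge\epsilon/(2C)$. Under (6), the last sum in (8) is then at least $4\eta n$. So, when (6) and (7) hold, $\int_{B_\epsilon^c}\Lambda\,d\Pi\le e^{-3\eta n}$.

*Step 3 (denominator).* Let $G=\{P\in\mathcal P:P\ge e^{-\eta}P_0\text{ entrywise}\}$. On $G$, each of the $n$ factors of $\Lambda$ is at least $e^{-\eta}$. Thus $\int\Lambda\,d\Pi\ge e^{-\eta n}\Pi(G)$.

To see that $\Pi(G)>0$, put $r=e^{-\eta/(q+1)}<1$. With positive prior probability, $k_j=C_j$ for all $j$ and the labels $\phi_s$, $s\in\mathcal Z$, take prescribed distinct values. Given this event, the $\lambda_{\phi_z}$ and $\omega^{(j)}(c)$ are finitely many independent Dirichlet vectors, each with full support in its simplex. Hence, with positive probability,

$$\lambda_{\phi_z}(y)\ge rP_0(y|z)\quad\text{and}\quad\omega_c^{(j)}(c)\ge r\qquad\text{for all }y,z,j,c.$$

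The single term $s=z$ of (3) then gives $P(y|z)\ge r^{q+1}P_0(y|z)$, so $P\in G$.

Dividing the bound of Step 2 by that of Step 3 gives, with probability tending to one,

$$\Pi(B_\epsilon^c|\mathcal D_{\boldsymbol T})\le e^{-2\eta n}/\Pi(G).$$

The right side is at most $e^{-\eta n}$ for large $n$. □

*Remark 4:* The prior enters only through $\Pi(G)>0$, and $G$ is a neighborhood of $P_0$ in $\mathcal P$. Hence Theorem 3 holds for every prior whose support contains $P_0$.

## III. Scope of the Assumption and Examples

This section shows which processes satisfy Assumption 1 and explains why it is stated for the pooled information.

### A. Processes That Satisfy the Assumption

Assumption 1 holds if and only if, for some $\rho>0$, the event $\min_zN(z)\ge\rho n$ has probability tending to one. Step 1 proves one direction. For the other, use (4) with $\gamma_{\boldsymbol T}=n$, $\delta_2(P)=\sum_z\mathrm{KL}_z(P)$, and $\delta_1=\rho\delta_2$. Two examples follow.

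1) Every spatial condition is used, the ratios $T_k/T_l$ are bounded, and in each experiment the nonspatial part of the predictor is an irreducible homogeneous Markov chain on all its possible values. The visit frequencies within each experiment then have positive limits.
2) There are no lags, and the predictors follow a deterministic schedule in which each value has frequency eventually bounded away from zero. Here the frequencies, and hence the normalized log likelihood, need not converge.

*Remark 5:* Read literally, (5) cannot hold for all $P\ne P_0$, because the information is infinite when $P$ has a zero where $P_0$ does not, in a visited row. Moreover, experiment $k$ carries no information about rows that belong to another spatial condition. The proof above does not exploit these defects. Assumption 1 avoids the first by considering only finite divergences, and the second by pooling.

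One could instead weaken (5) by asking each experiment to be informative only about its own rows. If every spatial condition is used and the ratios $\gamma^{(k)}_{T_k}/\gamma^{(l)}_{T_l}$ are bounded, summation again gives Assumption 1. With no relation among the rates, the conclusion can fail, as shown next.

### B. Failure for Unbalanced Experiments

Take a binary response whose only predictor is a spatial variable with three values. Let $K=3$ and $\psi^{(k)}=k$, and let all observations be independent. Write $P=(u_1,u_2,u_3)$ with $u_k=P(1|k)$. Then $I_{T_k}^{(k)}(P)=T_k\mathrm{KL}_k(P)$, so each experiment is informative about its own row.

*Proposition 6:* In this setting, with the prior of Section II-B, there are $P_0\in(0,1)^3$, $\epsilon>0$, and a sequence with $\min_kT_k\to\infty$ along which $\Pi(B_\epsilon^c|\mathcal D_{\boldsymbol T})\to1$ in probability.

*Proof:* Let $\Delta=\{u_1=u_2=u_3\}$. It has positive prior mass, since the rank $k_1$ equals one with positive probability. Given the rank, the labels, and the $\lambda_l$, the $u_k$ are independent with a common law on $(0,1)$ that is either degenerate or atomless. Hence $\Delta$ and $\{u_1=u_2\}$ differ by a $\Pi$-null set.

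Draw $P$ from $\Pi$, and let $\Pi_m$ be the posterior given $m$ observations from each of the first two experiments. By the strong law, $u_1$ and $u_2$, and hence $\mathbf 1_\Delta$, are almost surely functions of the two infinite sequences. Lévy's upward theorem [13] states that $\mathrm E(X|\mathcal G_m)\to\mathrm E(X|\sigma(\bigcup_m\mathcal G_m))$ almost surely, for integrable $X$ and increasing $\sigma$-fields $\mathcal G_m$. Apply it to $\mathbf 1_\Delta$ and to the powers of $u_1$. Since $\Pi(\Delta)>0$, Fubini's theorem gives $u\in(0,1)$ such that, when both experiments have success probability $u$, almost surely

$$\Pi_m(\Delta)\to1\quad\text{and}\quad\int f(u_1)\,d\Pi_m\to f(u)\quad\text{for every polynomial }f.$$

Let $P_0=(u,u,v)$ with $v\in(0,1)$ and $v\ne u$. For fixed $T_3=l$, the third experiment has likelihood $f(u_3)=u_3^i(1-u_3)^{l-i}\le1$, where $i$ is its number of successes. Since $f(u)>0$, almost surely

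$$\Pi(\Delta^c|\mathcal D_{(m,m,l)})\le\frac{\Pi_m(\Delta^c)}{\int_\Delta f(u_1)\,d\Pi_m}\to0\quad\text{as }m\to\infty.$$

Choose $m_l\ge l$ so that, at $m=m_l$, the left side exceeds $1/l$ with probability at most $1/l$. Along $\boldsymbol T=(m_l,m_l,l)$, the posterior mass of $\Delta$ tends to one in probability. Finally, $\Delta\subset B_\epsilon^c$ for $\epsilon=|u-v|$. □

## IV. Conclusion and Future Work

For the correctly specified model of [7], the pooled information condition says exactly that, with probability tending to one, every predictor value receives at least a fixed fraction of the observations. Posterior consistency, with exponential decay, then follows from the single bound (8) and a deterministic bound on the denominator. The variance and topological conditions of [7] play no role.

Two questions remain open here.

1) How slowly may $\min_zN(z)$ grow, relative to $n$, without loss of consistency for the tensor prior? Linear growth suffices by Theorem 3, and divergence alone does not by Proposition 6.
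2) Does a comparably short argument apply when the number of predictors grows with $n$?
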